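# Dispersed Swarms Learn Smooth Hazards From Their Own Losses With Near-Minimax Regret And Almost No Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A swarm of $N$ agents must reach a target through a hazard field that it cannot sense. Agents are lost at an unknown rate $h(x)$ per unit distance, and their trajectories and loss sites are the only data. We determine, up to logarithmic factors, how many additional agents this ignorance costs in the worst case. The setting is the flat torus of dimension $d\ge2$, with $h$ bounded away from zero in a known Hölder class of order $\beta>2$. Waiting is harmless and data are shared.

If the agents start at independent points whose density is bounded above and below, the cost is $N^{(d+1)/(2\beta+d-1)}$. A separated policy attains it: after polylogarithmically many scouts, every agent takes the route that is best for the current estimate. No uniqueness, margin or coverage condition is assumed. If all agents start at one point, the cost is at most $N^{(\beta+d-1)/(2\beta+d-1)}$. This larger exponent is also sharp, for a start within distance $1/10$ of the target and a sufficiently large Hölder bound. Both lower bounds hold for all adaptive, centralized strategies.

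## 1. Introduction & Motivation

A swarm can avoid danger only if it knows where the danger is. Chattopadhyay [1] proposed a distributed algorithm for finding the most reliable routes to a target, given the probability of losing an agent on each link. That paper sets the estimation of these probabilities aside, with an intuitive appeal to separated policies, and lists their learning as future work.

The omitted problem is unusual in two ways. Every observed failure costs an agent. Data also come only from places that agents visit, so a swarm that trusts its estimate may avoid exactly the places where the estimate is wrong. How many agents must be lost to ignorance, and can estimation really be separated from routing?

We answer both questions in a continuum model on the torus, for positive hazards of known smoothness $\beta>2$. The *regret* is the expected number of agents lost beyond those that a fully informed swarm would lose.

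1. For a *dispersed swarm*, whose agents start independently throughout the domain, the minimax regret is $N^{(d+1)/(2\beta+d-1)}$ up to a factor $\log^5N$. A separated policy attains it after a polylogarithmic pilot (Propositions 3 and 5).
2. For a *convoy*, whose agents share one starting point, the minimax regret is $N^{(\beta+d-1)/(2\beta+d-1)}$ up to a factor $\log^3N$. The lower bound needs a start near the target and a large enough Hölder bound (Propositions 4 and 6).

In the plane with $\beta=3$, the exponents are $3/7$ and $4/7$. As $\beta$ grows, the first tends to $0$ while the second stays above $1/2$.

The main difficulty is that the traffic is very uneven. It is thinnest on the watersheds where the swarm splits, and its pattern depends on earlier estimation errors. We show that it nevertheless supplies enough data along every route that could compete with an optimal one (Proposition 1). Agents that start beside such a route are forced, by their own near-optimality, to follow it for a while, and they cannot all collapse onto a thin track.

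The closest earlier work is that of Qi, Bindel and Vladimirsky [2], who study the same loss mechanism for repeated trips from one starting point in a planar domain. They evaluate confidence-bound algorithms numerically and prove vanishing average regret for a version restricted to a graph. Wolek et al. [3] plan for a team that crosses uncertain risk regions. Reliable routing on a fixed graph is a cascading bandit problem [4], and conformal metrics have been estimated from passively sampled points [5]. The bounds in [6] for smooth Markov decision processes do not go below $\sqrt N$. Faster rates for smooth contextual bandits use a margin assumption [7], and greedy linear bandits succeed under an assumption of covariate diversity [8]. Here the counterparts of both assumptions are proved from the geometry. To our knowledge, no regret exponent was known for the continuum problem.

Our tools are a form of Mather's crossing lemma [9], counting process martingales [10], local polynomials and Assouad's method [11], and elimination with Kiefer–Wolfowitz designs [12, 13].

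Section 2 collects the geometry, Section 3 defines the model, and Section 4 analyzes the estimator. Sections 5 and 6 treat the dispersed swarm and the convoy. Section 7 proves the lower bounds, and Section 8 lists open problems.

## 2. Background: Geometry Of Near-Optimal Routes

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $o\in\mathbb T$ be the target. Differences of curves are taken after lifting to $\mathbb R^d$.

**Definition 1 (Hazard Class).** Fix $\beta>2$ and $L\ge2$. The class $\mathcal H$ consists of all $h:\mathbb T\to[1/L,L]$ whose partial derivatives up to order $\lceil\beta\rceil-1$ are bounded by $L$, those of top order being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**Notation 1.** Positive constants $c,C$ may change from line to line. They depend only on $d,\beta,L$ and, for a convoy, on its starting point. The number $N$ is always large enough in terms of these.

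**Definition 2 (Routes & Excess).** A *route* is a Lipschitz curve ending at $o$. Its cost is $J(\gamma)=\int_\gamma h\,d\ell$, where $\ell$ is arclength. The least cost of a route from $x$ is $U(x)$. The *excess* of $\gamma$ is $X(\gamma)=J(\gamma)-U(\gamma(0))$. For $E\le1$, an *$E$-route* is a route of excess at most $E$, parametrized on an interval $[0,T]$ in *natural time*, meaning $|\gamma'|=h(\gamma)$.

Optimal routes exist by compactness. An $E$-route has $T\le C$. Replacing a part of it by a straight segment shows that
$$|t-t'|\le C\big(|\gamma(t)-\gamma(t')|+E\big).\tag{1}$$
Put $V=h^2/2$, so that $\nabla V$ is Lipschitz. The action $A(\gamma)=\int(\tfrac12|\gamma'|^2+V(\gamma))\,dt$ satisfies $A\ge J$, with equality in natural time.

**Lemma 1 (Approximate Newton Equation).** Let $\gamma$ be a route, parametrized in any way on $[0,T]$ with $T\le C$, such that $A(\gamma)\le U(\gamma(0))+E$. Then:

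1. $\gamma'(t)=q+\int_0^t\nabla V(\gamma)+e(t)$ for a constant vector $q$, where $\|e\|_2\le C\sqrt E$.
2. $A(\gamma+\varphi)\le U(\gamma(0))+C(E+\|\varphi'\|_2^2)$ for every Lipschitz $\varphi$ vanishing at both ends.

*Proof.* Choose $q$ so that $\int_0^Te=0$. Taylor expansion and integration by parts give
$$A(\gamma+\varphi)\le A(\gamma)+\int e\cdot\varphi'+C\|\varphi'\|_2^2 .$$
The left side is at least $A(\gamma)-E$. Taking $\varphi'=-e/(2C)$ gives Statement 1. Statement 2 then follows from Cauchy–Schwarz. ∎

For a function on an interval, write $\|y\|=\sup|y|+\int|y'|$. The next result adapts Mather's lemma to approximate minimizers.

**Lemma 2 (Crossing).** Let $\gamma,\tilde\gamma$ be $E$-routes, let $T$ be the duration of $\gamma$, and let $0<s\le S$. Suppose that $s\le t\le T-s$ and $|\tilde\gamma(\tilde t)-\gamma(t)|\le r$. Put $y(u)=\tilde\gamma(\tilde t+u)-\gamma(t+u)$ for those $|u|\le S$ at which both terms are defined. Then, for a constant $C_1\ge1$,
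$$\|y\|\le C_1\frac Ss\big(r+\sqrt{Es}\big).$$

*Proof.* Let $\varphi$ be the tent function supported on $[t-s/2,t+s/2]$ with $\varphi(t)=y(0)$. By Lemma 1, the action of $\gamma+\varphi$ exceeds the optimum by at most $E'=C(E+r^2/s)$.

The curves $\gamma+\varphi$ and $\tilde\gamma$ meet at $\tilde\gamma(\tilde t)$. Exchange their tails there. This preserves the two starting points and the total action, so each new curve has action within $E+E'$ of its optimum.

Let $\Gamma$ be the new curve that follows $\gamma+\varphi$ and then $\tilde\gamma$, and put $y_1(u)=\Gamma(t+u)-\gamma(t+u)$. Then $y_1=0$ on $[-s,-s/2]$ and $y_1=y$ for $u\ge0$. Applying Lemma 1 to both curves gives
$$y_1'(u)=q+\int_{-s}^ub+e(u),\qquad |b|\le C|y_1|,\quad\|e\|_2\le C\sqrt{E'}.$$
On $[-s,-s/2]$ this reads $q+e=0$, so $|q|\le C\sqrt{E'/s}$. Durations are bounded, so Gronwall's inequality gives, for $-s\le u\le S$,
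$$\int_{-s}^u|y_1'|\le C\big(S|q|+\sqrt{SE'}\big)\le CS\sqrt{E'/s}.$$
This is the claim for $u\ge0$. The other new curve agrees with $\gamma$ for $u\in[s/2,s]$, and the same argument backwards in time handles $u\le0$. ∎

**Definition 3 (Depth).** The depth $\tau(x)$ is the largest value of $\min(t,T-t)$ over optimal routes $\gamma$ and times $t$ with $\gamma(t)=x$.

**Lemma 3 (Few Points Are Shallow).** For all $u>0$, $\operatorname{vol}\{\tau\le u\}\le Cu$.

*Proof.* For a unit vector $v$, let $\zeta_v$ solve $\zeta''=\nabla V(\zeta)$ with $\zeta(0)=o$ and $\zeta'(0)=h(o)v$. By Lemma 1 with $E=0$, every optimal route is a reversed initial part of some $\zeta_v$. Let $T(v)\le C$ be the duration of the longest such part that is optimal. This function is upper semicontinuous.

Every $x$ equals some $\zeta_v(t)$ with $t\le T(v)$. If $\tau(x)\le u$, then $t\le u$ or $t\ge T(v)-u$. These pairs $(v,t)$ form a set of $d$-dimensional measure at most $Cu$, and the map $(v,t)\mapsto\zeta_v(t)$ is Lipschitz. ∎

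**Definition 4 (Arcs).** An *$s$-arc* of an $E$-route is a part that begins at a time in $[s,T-s]$ and lasts at most $s/2$.

**Remark 1 (Cutting A Route).** Fix $0<s_0\le s_1\le1$, and call the numbers $2^js_0$, $j\ge0$, *dyadic*. Starting from $t=s_0$, repeatedly take the largest dyadic $s\le\min(t,T-t,s_1)$ and advance by $s/2$. This cuts the route into at most $C(\log(1/s_0)+1/s_1)$ arcs of dyadic scale in $[s_0,s_1]$, and end pieces of total duration at most $2s_0$.

## 3. The Swarm Model

**Definition 5 (Losses & Strategies).** Each agent has an independent, unobserved exponential threshold of mean $1$. It is lost when $\int h\,d\ell$ along its trajectory reaches that threshold. It *arrives* if it stops for good at $o$ before this happens. A *strategy* moves the agents at bounded speed. It may use $N,d,\beta,L,o$, the starting points, independent randomization, and all past trajectories and losses. It does not observe $h$.

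A straight move from $x_i$ to $x_j$ thus fails with probability $1-\exp(-\int_{[x_i,x_j]}h\,d\ell)$. This plays the role of the link failure probability $\lambda_{ij}$ of [1]. An agent at $x$ that knows $h$ can arrive with probability $e^{-U(x)}$, and no more.

**Definition 6 (Regret).** For starting points $x_1,\dots,x_N$, the regret of a strategy is
$$R_N(h)=\sum_{i=1}^N\Big(\mathbb E\,e^{-U(x_i)}-\mathbb P(i\text{ arrives})\Big).$$
In a *dispersed swarm*, the $x_i$ are independent with a common density taking values in $[1/L,L]$. In a *convoy*, they all equal a fixed point $x_0\ne o$.

An agent sent along a route $\gamma$ contributes at most $\min(1,X(\gamma))$ to the regret.

**Notation 2 (Schedule).** Both strategies below release the agents in waves $k=1,2,\dots$, with
$$w_k=\frac{2^{1-k}}{\lceil(\log N)^{4+4/(\beta-2)}\rceil},\qquad\delta_k=w_k^\beta\log^3N .$$
Within one wave we drop the index and put $\epsilon=w^\beta\log N$. Every wave whose data are used will satisfy
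$$N^{-1/(2\beta+d-1)}\le w\le(\log N)^{-4},\qquad\epsilon\le\delta\le w^2/\log N.\tag{2}$$
An event holds *overwhelmingly* if it fails with probability at most $Ce^{-c\log^2N}$. Intersections of $N^C$ such events again hold overwhelmingly.

Our only concentration tool is Bernstein's inequality. A sum of independent centered variables, bounded by $b$ and of total variance $\sigma^2$, exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2\sigma^2+2bt/3))$.

**The pilot.** Divide $\mathbb T$ into $O(w_1^{-\beta d})$ cubes of diameter at most $w_1^\beta$. Send $\lceil w_1^{-2\beta}\log^2N\rceil$ scouts straight to each cube. Each gets there with probability at least $c$, and then moves inside the cube until it is lost. Estimate $h$ on the cube by the reciprocal of the mean distance so traveled.

These distances lie between exponential variables whose rates are the extremes of $h$ on the cube. By the Chernoff bound, the estimate is overwhelmingly within $Cw_1^\beta$ of $h$ everywhere. The pilot uses $(\log N)^{O(1)}$ agents.

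## 4. Estimating The Hazard From Losses

This section concerns one wave, conditionally on everything that precedes it. "Fixed" means determined before the wave, possibly in terms of $h$.

The agents of the wave follow independent random paths, each with a *recorded part* designated in advance. Let $\mu$ be arclength measure on the recorded parts actually traveled, summed over agents. Let $Z_i$ be the sites of the losses in these parts.

Let $z$ range over the grid $w\mathbb Z^d/\mathbb Z^d$. Take a smooth partition of unity $\chi_z=\chi((\cdot-z)/w)$, with $\chi$ supported in $[-1,1]^d$. The *window* $D_z$ is the ball of radius $Kw$ about $z$, where the constant $K\ge\sqrt d+1$ is chosen in Proposition 1. Let $p_z(x)$ be the vector of monomials of degree less than $\beta$ in $(x-z)/w$, set to zero outside $D_z$.

**Definition 7 (Local Estimate).** Put
$$\widehat G_z=\int p_zp_z^{\mathsf T}d\mu,\qquad\widehat\theta_z=\widehat G_z^{-1}\sum_ip_z(Z_i),\qquad\widehat h=\sum_z\chi_z\,p_z\cdot\widehat\theta_z,$$
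with $\widehat\theta_z=0$ if $\widehat G_z$ is singular. Write $G_z=\mathbb E\widehat G_z$ and $g=\widehat h-h$.

Let $p_z\cdot\theta_z$ be the Taylor polynomial of $h$ at $z$. On $D_z$ its error is $O(w^\beta)$, with gradient $O(w^{\beta-1})$.

**Definition 8 (Regular Wave).** A wave is *regular* if every recorded part has length at most $C$, of which at most $Cw$ lies in any one window, and if for all $z$
$$G_z\succeq c\,w^{1-\beta}I,\qquad\mathbb E\mu(D_z)\le Cw^{1-2\beta}.$$

**Lemma 4 (Linear Functionals).** Suppose the wave is regular. Let $a_z$ be fixed vectors, at most $C/w$ of them nonzero, and put $\sigma^2=\sum_za_z^{\mathsf T}G_z^{-1}a_z$. Then overwhelmingly
$$\Big|\sum_za_z\cdot(\widehat\theta_z-\theta_z)\Big|\le C\sigma\log N .$$

*Proof.* For fixed bounded $\psi$, put $M(\psi)=\sum_i\psi(Z_i)-\int\psi h\,d\mu$. This is a sum over agents of independent compensated counting integrals. Its terms are centered and bounded by $C\sup|\psi|$, and its variance is $\mathbb E\int\psi^2h\,d\mu$ [10].

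Regularity gives $|G_z^{-1/2}p_z|^2\le Cw$. Hence $G_z^{-1/2}\widehat G_zG_z^{-1/2}=I+\Delta_z$ is a sum of independent positive semidefinite matrices of norm at most $Cw^2$, with total mean $I$. Apply Bernstein's inequality to its quadratic forms and to the coordinates of $G_z^{-1/2}M(p_z)$. Overwhelmingly, for all $z$,
$$\|\Delta_z\|\le Cw\log N,\qquad|G_z^{-1/2}M(p_z)|\le C\log N .$$

By definition,
$$\widehat G_z(\widehat\theta_z-\theta_z)=M(p_z)+b_z,\qquad b_z=\int p_z\,(h-p_z\cdot\theta_z)\,d\mu .$$
We have $\widehat G_z\preceq2G_z$, and $\mu(D_z)$ is a diagonal entry of $\widehat G_z$. Cauchy–Schwarz therefore gives $|G_z^{-1/2}b_z|\le Cw^\beta\mu(D_z)^{1/2}\le C\sqrt w$. It follows, using (2), that
$$G_z^{1/2}(\widehat\theta_z-\theta_z)=G_z^{-1/2}M(p_z)+r_z,\qquad|r_z|\le C(\sqrt w+w\log^2N)\le C\sqrt w .$$

Only $C/w$ indices matter, so the $r_z$ contribute at most $C\sigma$ by Cauchy–Schwarz. The remaining term is $M(\psi)$ with $\psi=\sum_za_z^{\mathsf T}G_z^{-1}p_z$. Windows have bounded overlap, so its variance is at most $C\sigma^2$ and $\sup|\psi|\le C\sigma\sqrt w$. Bernstein's inequality completes the proof. ∎

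Applying the lemma to single coordinates shows that, overwhelmingly,
$$\sup|g|+w\sup|\nabla g|+w^2\sup|\nabla^2g|\le C\max_z\|G_z^{-1}\|^{1/2}\log N+Cw^\beta\le C.\tag{3}$$

Pointwise bounds are too weak for routing, because they ignore the cancellation of noise along a route. To capture it, put
$$\Lambda(x)=\sum_{z:\,|x-z|\le(\sqrt d+1)w}p_z(x)^{\mathsf T}G_z^{-1}p_z(x).$$

**Definition 9 (Covered Arc).** Let $0<r\le w$. A part $\zeta$ of a $w$-route is *$r$-covered* if $\int\Lambda(\zeta(t)+y)\,dt\le Cw^{2\beta-1}$ for every vector $|y|\le2r$.

Measure time from the beginning of $\zeta$, and put
$$F(t,y)=\int_0^t(gh)(\zeta(u)+y)\,du .$$
If $\gamma=\zeta+y(\cdot)$ is also in natural time, differentiating $F(u,y(u))$ gives
$$\int_{\gamma[0,t]}g\,d\ell=F(t,y(t))-\int_0^t\partial_yF(u,y(u))\cdot y'(u)\,du.\tag{4}$$

**Lemma 5 (One Arc).** In a regular wave, let $\zeta$ be fixed and $r$-covered. Then overwhelmingly $|F|+r|\partial_yF|\le C\epsilon$ for all $t$ and all $|y|\le r$.

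*Proof.* Fix $(t,y)$. Up to a Taylor error $O(w^\beta)$, $F(t,y)$ is the functional of Lemma 4 with $a_z=\int_0^t(h\chi_zp_z)(\zeta+y)$. At most $C/w$ of these vectors are nonzero. By (1), $\zeta+y$ spends time at most $Cw$ in the support of $\chi_z$. Cauchy–Schwarz gives
$$\sigma^2\le Cw\int\Lambda(\zeta+y)\le Cw^{2\beta}.$$

For a coordinate of $r\partial_yF$, replace $h\chi_zp_z$ by $r\,\partial(h\chi_zp_z)$. Here $r|\partial(h\chi_z)|\le C$. By equivalence of norms on polynomials, $r^2|G_z^{-1/2}\partial p_z(x)|^2$ is at most $C$ times the average of $|G_z^{-1/2}p_z|^2$ over $B(x,r)$. Translates up to distance $2r$ are controlled, so again $\sigma^2\le Cw^{2\beta}$.

Apply Lemma 4 on a net of pairs $(t,y)$ of mesh $N^{-3}$, and interpolate using (3). ∎

**Lemma 6 (All Arcs).** In a regular wave, fix $s>0$ and a family of $E$-routes with $E\le w$. Suppose that $C_1(\sqrt{Es}+N^{-2})\le r\le w$ and that all $s$-arcs of the family are $r$-covered. Then overwhelmingly $|\int_\alpha g\,d\ell|\le C\epsilon$ for all these $s$-arcs $\alpha$ simultaneously.

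*Proof.* Divide $\mathbb T$ into $O(N^{2d})$ cells of diameter at most $N^{-2}$. In each cell where an $s$-arc of the family begins, choose one such arc $\zeta$ of duration $s/2$, and apply Lemma 5 to it. By Lemma 2 with $S=s$, any other $s$-arc beginning in that cell has the form $\zeta+y(\cdot)$ with $\|y\|\le r$. Now use (4). ∎

## 5. Separated Routing For The Dispersed Swarm

**Algorithm 1 (Estimate, Then Route).** Take the agents in order of index, and obtain $\widehat h$ from the pilot. Then, for $k=1,2,\dots$:

- **(a1) Plan.** Assign measurably to each $x$ a route $\gamma^x$ whose cost for the hazard $\max(\widehat h,1/(2L))$ is within $1/N$ of the least possible.
- **(a2) Move.** The next $n_k=\lceil w_k^{-(2\beta+d-1)}\rceil$ agents follow their routes. The first half of each route, by length, is recorded. If fewer than $n_k$ agents remain, send them all and stop.
- **(a3) Estimate.** Replace $\widehat h$ by the local estimate from this wave.

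Step (a1) contains no exploration bonus or random perturbation. Step (a3) uses, at each point, only the records within distance $O(w)$. The starting density need not be known.

The key result is that the traffic produced by a good plan covers every competitive route.

**Proposition 1 (Self-Coverage).** There is a constant $K$ with the following property. If all routes of the plan have excess at most $\delta$, then a complete wave is regular, and:

1. $G_z\succeq cw^{2-2\beta}I$ for every $z$.
2. For $w\le s\le1$, every $s$-arc of every $(w^2/s)$-route is $w$-covered.

*Proof.* Parametrize each $\gamma^x$ in natural time, with duration $T^x$. A time $u$ is recorded if $u\le cT^x$, and only if $T^x-u\ge cu$. Let $m_s$ be the expected recorded arclength measure of one agent, restricted to times $u\le s$. The starting density, the speed and the survival probability all lie between positive constants. Hence
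$$m_s(B)\asymp\int_0^s\operatorname{vol}\{x:\ u\text{ is recorded on }\gamma^x,\ \gamma^x(u)\in B\}\,du.\tag{5}$$

*(Traffic cannot collapse.)* Let $B$ be a ball of radius $r\ge\sqrt\delta$, and let $x,x'$ belong to the set in (5). Apply Lemma 2 at $t=\tilde t=u$, with scale $cu$ and $S=u$. Going back to the starting points gives $|x-x'|\le C(r+\sqrt{\delta u})\le Cr$. Therefore
$$m_s(B)\le Csr^d.\tag{6}$$
Durations are bounded, so $\mathbb E\mu(D_z)\le Cn_kw^d\le Cw^{1-2\beta}$.

*(Every point receives some traffic.)* Fix a point $a$. Agents that start within $2w$ of $a$, and at least $w$ from $o$, record for a time $cw$ without leaving $B(a,3w)$. Thus
$$m_w(B(a,3w))\ge cw^{d+1}.\tag{7}$$

*(Competitive routes receive more.)* Let $\gamma$ be a $(w^2/s)$-route and let $\gamma(t)$ lie on an $s$-arc, so that $s\le t\le T-s/2$. We claim that, for a constant $K'\ge3$ independent of $K$,
$$m_s(B(\gamma(t),K'w))\ge csw^d.\tag{8}$$
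If $s/w$ is bounded by a constant, this follows from (7). We may therefore assume that $s/w$ is large.

Let $u\le c's$ for a small constant $c'$, and let $x\in B(\gamma(t-u),w)$. By (1), $|x-o|\ge cs-2w\ge cs/2$, so $u$ is recorded on $\gamma^x$. Both $\gamma$ and $\gamma^x$ have excess at most $w^2/s$. Lemma 2, applied at $\gamma(t-u)$ with scale $s/2$ and $\tilde t=0$, gives
$$|\gamma^x(u)-\gamma(t)|\le K'w .$$
For each such $u$, these points $x$ fill a volume $cw^d$. Now (5) gives (8).

*(Traffic determines polynomials.)* Set $K=K'+\sqrt d+3$. If $z$ is within $(\sqrt d+3)w$ of $\gamma(t)$, then $D_z$ contains the ball in (8). Restrict $m_s/(sw^d)$ to $D_z$ and rescale by $x\mapsto(x-z)/w$. The resulting measure $\nu$ on $B(0,K)$ has mass at least $c$. By (6) and (2), it gives mass at most $C\rho^d$ to each ball of radius $\rho\ge(\log N)^{-1/2}$.

It follows that $\int P^2d\nu\ge c$ for all polynomials $P$ of degree less than $\beta$ with a unit coefficient vector. Otherwise, along a sequence $N\to\infty$, a weak limit of the measures $\nu$ would have positive mass and bounded density, yet live on the zero set of a nonzero polynomial. Hence
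$$G_z\succeq cn_ksw^dI\succeq csw^{1-2\beta}I .$$
Thus $\Lambda\le Cw^{2\beta-1}/s$ within distance $2w$ of the arc. The arc lasts at most $s/2$, which proves Statement 2.

The same argument with $s=w$, using (7) at $a=z$, proves Statement 1. The length conditions for regularity follow from (1). ∎

**Proposition 2 (Improvement By One Wave).** Under the hypothesis of Proposition 1, the routes $\widehat\gamma^x$ of the next plan satisfy:

1. Overwhelmingly, $X(\widehat\gamma^x)\le C\epsilon\log N$ for all $x$.
2. $\mathbb E\int_{\mathbb T}\min(1,X(\widehat\gamma^x))\,dx\le Cw^{2\beta-2}\log^5N$.

*Proof.* *(Statement 1.)* By (3) and Proposition 1, overwhelmingly
$$\sup|g|+w\sup|\nabla g|\le C\epsilon/w.\tag{9}$$
In particular, the truncation in (a1) is inactive.

Put $c_2=(2C_1)^{-2}$ and $s_0=w$. For each dyadic $s\le1$, apply Lemma 6 with $r=w$ to the family of all $(c_2w^2/s)$-routes. Cut a route of excess $E\le c_2w$ as in Remark 1, with $s_1=\min(1,c_2w^2/E)$. Using (9) on its end pieces, we obtain, simultaneously for all such routes,
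$$\Big|\int_\gamma g\,d\ell\Big|\le C\epsilon\,(\log N+E/w^2).\tag{10}$$

Let $E=X(\widehat\gamma^x)$ and let $\gamma$ be any optimal route from $x$. By (9), true and estimated costs agree within a factor $1+O(\epsilon/w)$. Hence $E\le C\epsilon/w\le c_2w$. The choice made in (a1) gives
$$E\le\int_\gamma g\,d\ell-\int_{\widehat\gamma^x}g\,d\ell+1/N.\tag{11}$$
Insert (10). Since $\epsilon/w^2\to0$, the term in $E$ can be absorbed on the left, and $E\le C\epsilon\log N$.

*(Statement 2.)* Fix $x$ with $\tau=\tau(x)>0$. Let $\gamma$ be the tail, from $x$, of an optimal route that realizes this depth. Cut $\gamma$ into $O(\log N)$ arcs, with $s_0=w$ and $s_1=1$. Apply Lemma 5 to each arc and (9) to the end pieces. The function $F$ for the whole of $\gamma$ then satisfies, overwhelmingly,
$$|\partial_yF|\le C\eta\quad\text{for }|y|\le w,\qquad\text{where }\eta=\epsilon\log N/w .$$

Put $y=\widehat\gamma^x-\gamma$ until the first of the two routes ends. Lemma 2, applied to the extended route with $s=\tau$ and $r=0$, gives $\|y\|\le B:=C\sqrt{E/\tau}$. We claim that
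$$E\le C\eta B+1/N .$$
If $B>w$, this follows from Statement 1. If $B\le w$, then (4) shows that the two integrals in (11) differ by at most $C\eta B$ over the common time interval. By (1), the longer route continues for a time at most $C(B+E)\le CB$. By (9), this adds at most $C\eta B$. The claim follows.

Solving the inequality gives $E\le C\eta^2/\tau(x)+2/N$. By Lemma 3,
$$\int_{\mathbb T}\min(1,\eta^2/\tau)\,dx\le\int_0^1\min(1,C\eta^2/v)\,dv\le C\eta^2\log N .$$
Since $\eta^2=w^{2\beta-2}\log^4N$, Fubini's theorem completes the proof. ∎

**Proposition 3 (Regret Of The Separated Policy).** Let $d\ge2$ and $\beta>2$. For a dispersed swarm, Algorithm 1 satisfies
$$\sup_{h\in\mathcal H}R_N(h)\le CN^{\frac{d+1}{2\beta+d-1}}\log^5N .$$

*Proof.* The first plan overwhelmingly has excess at most $Cw_1^\beta\le\delta_1$. We have $Cw_k^\beta\log^2N\le\delta_{k+1}$, so Proposition 2 carries this hypothesis through all $O(\log N)$ waves. The failure events contribute $o(1)$ to the regret.

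The pilot and the first wave contain $(\log N)^{O(1)}$ agents. Wave $k+1$ contains at most $Cn_k$ agents, whose starting points are independent of their plan. Its regret is therefore at most
$$Cn_kw_k^{2\beta-2}\log^5N\le Cw_k^{-(d+1)}\log^5N .$$
Sum this geometric series over the complete waves, for which $w_k\ge N^{-1/(2\beta+d-1)}$. ∎

## 6. A Common Starting Point: The Convoy

Proposition 1 is unavailable when all agents start together, so we create coverage by design. Moving a route sideways by $w$ can cost $w^2$, which is too much. We use displacements of order $\sqrt\delta$ instead.

**Proposition 4 (Regret Of A Convoy).** Let $d\ge2$ and $\beta>2$. For every $x_0\ne o$, there is a strategy with
$$\sup_{h\in\mathcal H}R_N(h)\le CN^{\frac{\beta+d-1}{2\beta+d-1}}\log^3N .$$

*Proof.* We maintain a set $\mathcal A_k$ of routes from $x_0$ which, overwhelmingly, contains an optimal route and consists of $\delta_k$-routes. Let $\mathcal A_1$ contain the routes whose cost under the pilot estimate is within $\delta_1/2$ of the least. Wave $k$ proceeds as follows.

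*(Groups.)* Divide the sphere about $o$ of radius $\min(|x_0-o|/2,1/4)$ into $O(w^{1-d})$ cells of diameter at most $w$. Group the routes of $\mathcal A_k$ by the cell in which they first hit the sphere. This hit occurs at time at least $c$ from both ends. By Lemma 2 and (1), all routes of a group $\mathcal G$ lie within $Cw$ of any one of them.

Let $\mathcal G^+$ consist of the routes $\gamma+\varphi$, where $\gamma\in\mathcal G$ is parametrized by arclength, and $\varphi$ is Lipschitz, vanishes at both ends and has $\|\varphi'\|_2^2\le K_1\delta$. The constant $K_1$ is chosen below. By Lemma 1, these routes have excess at most $C\delta$. Since $\sup|\varphi|\le C\sqrt\delta$, together they meet at most $C/w$ windows.

*(Design.)* Put $n=\lceil w^{-2\beta}\rceil$. For these windows, and for a finitely supported probability measure $\pi$ on $\mathcal G^+$, let
$$H_z(\pi)=w^{1-\beta}I+n\int\Big(\int_\gamma p_zp_z^{\mathsf T}d\ell\Big)d\pi(\gamma).$$
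Let $(H_z^\star)$ maximize $\sum_z\log\det H_z$ over the closure of this bounded convex set. Differentiating towards the point mass at any $\gamma\in\mathcal G^+$ gives
$$n\int_\gamma\sum_zp_z^{\mathsf T}(H_z^\star)^{-1}p_z\,d\ell\le\sum_z\dim p_z\le C/w.\tag{12}$$
Choose $\pi$ with $H_z(\pi)\succeq H^\star_z/2$. Send $n$ agents along independent routes drawn from $\pi$, recording the whole of each route. Do this for every group.

Also sacrifice $\lceil w^{1-\beta-d}\rceil$ scouts. Each goes straight to an independent uniform point, and then records a segment of length $1/2$ along the first axis. Their total expected arclength measure has density of order $w^{1-\beta-d}$.

For each group, form the local estimate from its own agents and the scouts. These data constitute a regular wave: the scouts give $G_z\succeq cw^{1-\beta}I$, and $\mathbb E\mu(D_z)\le C(nw+w^{1-\beta})\le Cw^{1-2\beta}$. Survival probabilities are bounded below, so also $G_z\succeq cH_z^\star$ on the windows met by $\mathcal G^+$.

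*(Elimination.)* Put $s_0=w^\beta$. For dyadic $s\le1$, let $r=C_1(\sqrt{\delta s}+N^{-2})\le w$. Consider an $s$-arc of a route in $\mathcal G$, translated by a vector $|y|\le2r$. Let $\varphi$ equal $y$ on the arc and decrease linearly to zero towards both ends of the route. Then $\|\varphi'\|_2^2\le Cr^2/s\le K_1\delta$, for a suitable constant $K_1$. So the translated arc lies on a member of $\mathcal G^+$, and (12) shows that the arc is $r$-covered.

Lemma 6 and Remark 1, with (3) on the end pieces, now apply. Overwhelmingly, every route of $\mathcal A_k$ has its cost estimated by its own group to within $C\epsilon\log N\le\delta_{k+1}/4$. Let $\mathcal A_{k+1}$ retain the routes whose estimated cost is within $\delta_{k+1}/2$ of the infimum over $\mathcal A_k$. An optimal route is retained, and every retained route has excess at most $\delta_{k+1}$.

*(Regret.)* Pad the wave to $\lceil C'w^{-(2\beta+d-1)}\rceil$ agents, for a large constant $C'$, by sending the extra ones along any route of $\mathcal A_k$. If too few agents remain for a wave, send them all along such a route. Wave $k$ has regret at most
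$$C\big(w_k^{-(2\beta+d-1)}\delta_k+w_k^{1-\beta-d}\big)\le Cw_k^{-(\beta+d-1)}\log^3N .$$
Every wave has $w_k\ge cN^{-1/(2\beta+d-1)}$, and summation completes the proof. ∎

## 7. Lower Bounds For Arbitrary Strategies

A general strategy may sacrifice scouts, stop agents in mid-route, or redirect them after every loss. The next lemma covers all of these possibilities. Fix the starting points and a strategy, and let $\mathbb P_h$ be the law of the observed history.

**Lemma 7 (Information & Regret).** Let $h,h'\in\mathcal H$ and $0<u\le1$.

1. Every trajectory has expected length at most $L$, and
$$\mathrm{KL}(\mathbb P_h\|\mathbb P_{h'})\le C\,\mathbb E_h\sum_i\int_{\text{trajectory of }i}(h-h')^2d\ell .$$
2. Let $\mathcal E_i(h)$ be the event that agent $i$ arrives along a route of $h$-excess at most $u$. There is $q_i(h)\in[0,1]$ such that the regret of agent $i$ is at least $cu\,q_i(h)$ and, for a constant $c_0\in(0,1]$,
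$$\mathbb P_h(\mathcal E_i(h))\ge c_0(1-q_i(h)),\qquad\mathbb P_h(i\text{ arrives and }\mathcal E_i(h)\text{ fails})\le q_i(h).$$

*Proof.* *(Statement 1.)* The cost of a trajectory never exceeds its threshold, and $h\ge1/L$. This bounds the expected length. The likelihood formula for counting processes with predictable intensities [10] gives
$$\mathrm{KL}(\mathbb P_h\|\mathbb P_{h'})=\mathbb E_h\sum_i\int\big(h\log(h/h')-h+h'\big)d\ell .$$
The integrand is at most $C(h-h')^2$.

*(Statement 2.)* Let $\Gamma$ be the trajectory that $i$ would follow if its threshold were infinite, with all other randomness unchanged. Put $J(\Gamma)=X(\Gamma)=\infty$ if it would not arrive. Then $\Gamma$ is independent of the actual threshold of $i$. The agent arrives exactly when that threshold exceeds $J(\Gamma)$, and it then arrives along $\Gamma$.

Its regret is therefore $e^{-U(x_i)}\,\mathbb E(1-e^{-X(\Gamma)})$. Since $U\le C$, all the claims hold with $q_i(h)=\mathbb P(X(\Gamma)>u)$. ∎

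In the next two proofs, $w=N^{-1/(2\beta+d-1)}$ and $a=\kappa w^\beta$, where $\kappa$ is a small constant. Each uses $M\asymp w^{1-d}$ bumps with disjoint supports, so that $a^2N/M\le C\kappa^2$.

**Proposition 5 (Lower Bound For A Dispersed Swarm).** Let $d\ge2$ and $\beta>2$. For every starting density with values in $[1/L,L]$, every strategy has
$$\sup_{h\in\mathcal H}R_N(h)\ge cN^{\frac{d+1}{2\beta+d-1}} .$$

*Proof.* Put $o=0$ and use coordinates $x=(t,ty)$, with $0<t\le1/4$ and $y\in[-1/d,1/d]^{d-1}$. Rays from $o$ are the lines of constant $y$. Choose $M$ disjoint cubes of side $2w$ in the range of $y$, with centers $y_j$. Let
$$g_j=\chi_0(t)\,\psi\big((y-y_j)/w\big),\qquad h_\omega=1+a\sum_j\omega_jg_j,\qquad\omega\in\{\pm1\}^M .$$
Here $\chi_0\ge0$ is a nonzero smooth function supported in $(1/16,1/8)$. The function $\psi$ is smooth, is supported in $(-1,1)^{d-1}$, and equals the first coordinate on $[-1/2,1/2]^{d-1}$. For small $\kappa$, all $h_\omega$ lie in $\mathcal H$. Put
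$$S_j=\{3/16\le t\le1/4,\ |y-y_j|_\infty\le w/4\}.$$

*(No route suits both signs.)* Let $x\in S_j$, and let $\omega'$ be $\omega$ with its $j$th sign reversed. The mean of $h_\omega$ and $h_{\omega'}$ equals $1$ off the supports of the other bumps. A route from $x$ that meets one of those supports has length at least $|x|+cw^2$. Since $a=o(w^2)$, every route $\gamma$ from $x$ satisfies
$$J_\omega(\gamma)+J_{\omega'}(\gamma)\ge2|x|.$$

Next, deform the segment from $x$ to $o$. Shift the first coordinate of $y$ by $-\omega_j\xi$ on the support of $\chi_0$, using a fixed smooth cutoff that vanishes near both ends. For $0<\xi\le w/4$, the length grows by at most $C\xi^2$, while $a\omega_j\int g_j\,d\ell$ falls by at least $ca\xi/w$. Choose $\xi=c'a/w$, which is $o(w)$. This gives
$$U_\omega(x)\le|x|+a\omega_j\int_{[x,o]}g_j\,d\ell-c(a/w)^2 .$$
Add the same inequality for $\omega'$. The linear terms cancel, so $X_\omega(\gamma)+X_{\omega'}(\gamma)\ge3u$ for every $\gamma$, where $u=c(a/w)^2$.

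For an agent $i$ starting in $S_j$, the events $\mathcal E_i(h_\omega)$ and $\mathcal E_i(h_{\omega'})$ are thus disjoint. By Lemma 7,
$$c_0(1-q_i(h_\omega))\le q_i(h_{\omega'})+\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'}).\tag{13}$$

*(The signs cannot be learned.)* With probability tending to $1$, every $S_j$ contains at least $m=\lfloor cN/M\rfloor$ agents. Condition on such starting points and select $m$ agents in each $S_j$.

The supports are disjoint, so Lemma 7 gives $\sum_j\mathrm{KL}(\mathbb P_\omega\|\mathbb P_{\omega'})\le Ca^2N$. By Pinsker's inequality, the total variation in (13), averaged over $j$, is at most $C\kappa\le c_0/2$. The average of $q_i(h_\omega)$ over $\omega$ and the selected agents is then at least $c_0/4$. All other agents have nonnegative regret. The regret averaged over $\omega$ is therefore at least $cNu\ge cNw^{2\beta-2}$, as claimed. ∎

**Proposition 6 (Lower Bound For A Convoy).** Let $d\ge2$, $\beta>2$ and $0<|x_0-o|\le1/10$. If $L$ is large enough in terms of $d,\beta,x_0$, every strategy has
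$$\sup_{h\in\mathcal H}R_N(h)\ge cN^{\frac{\beta+d-1}{2\beta+d-1}} .$$

*Proof.* Put the origin at the midpoint of $x_0$ and $o$, and let $\rho=|x_0|\le1/20$. Maxwell's fish-eye hazard $(1+|x|^2/\rho^2)^{-1}$ defines the metric of a round sphere in stereographic coordinates. On that sphere, $x_0$ and $o$ are antipodal, at distance $\pi\rho/2$.

Choose a smooth $h_0\ge1/10$ on $\mathbb T$ that equals the fish-eye on $B(0,2\rho)$ and dominates it on $B(0,1/2)$. A route leaving the latter ball costs at least $(1-2\rho)/10>\pi\rho/2$. Hence all meridians near the segment $[x_0,o]$ are optimal.

Near the origin, take smooth coordinates $(t,y)$ in which these meridians have constant $y$. Choose $M$ disjointly supported bumps $g_j=\chi_0(t)\psi((y-y_j)/w)$ there, now with $0\le g_j\le1$ and $\psi(0)=1$. For large $L$, both $h_0$ and all $h_j=h_0-ag_j$ lie in $\mathcal H$.

The meridian $y=y_j$ has $\int g_j\,d\ell\ge c_3$ for a constant $c_3$. Put $u=c_3a/2$. Any route of $h_j$-excess at most $u$ must then have $\int g_j\,d\ell\ge c_3/2$. Expected lengths are bounded, so $\sum_j\mathbb P_{h_0}(\mathcal E_i(h_j))\le C$ for each agent $i$.

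Also $\sum_j\mathrm{KL}(\mathbb P_{h_0}\|\mathbb P_{h_j})\le Ca^2N$. Pinsker's inequality gives
$$\frac1M\sum_j\mathbb P_{h_j}(\mathcal E_i(h_j))\le C/M+C\kappa\le c_0/2 .$$
By Lemma 7, the average of $q_i(h_j)$ over $j$ is at least $1/2$. The regret averaged over $j$ is therefore at least $cNa$, as claimed. ∎

Propositions 3 and 5 justify the separation suggested in [1] for a dispersed swarm in this model. No coordinated scheme of exploration improves the worst-case regret of Algorithm 1 by more than a factor $C\log^5N$.

## 8. Future Work

1. **Rough hazards.** Self-coverage uses $\delta\ll w^2$, which needs $\beta>2$. For $\beta\le2$, it is open whether a swarm gains by concentrating its traffic on a few well-tested routes.
2. **Communication.** We assumed that loss sites are reported, and we did not count messages or computation. The estimate is local, but a complete protocol with a fixed communication radius remains to be analyzed.
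3. **Directional hazards.** The model of [1] allows $\lambda_{ij}\ne\lambda_{ji}$. Near-optimal traffic crosses a typical point in essentially one direction, so such hazards may require much more exploration.
4. **Sharper results.** It remains to remove the logarithms, to adapt to unknown $\beta$, and to treat domains with hard obstacles.
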